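\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Heavy-ball Gradient Descent with Random Initialization\\ Escapes Sufficiently Shallow Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertia is widely expected to carry the heavy-ball method over shallow local minima. We prove this for the plain iteration with constant parameters, where the only randomness is a Gaussian initial position and velocity. Let $f=F+\xi$, where $F$ has a bounded Hessian and $\xi$ is an arbitrary $\mathcal C^2$ perturbation with amplitude $\nu$, slope at most $G$ and a bounded Hessian. The slope of $\xi$ may far exceed that of $F$. Suppose that the stepsize $\gamma$ is small enough and that the momentum satisfies $1-\beta\asymp\sqrt\gamma$. We show that, with high probability, the iterates on $f$ follow the heavy-ball trajectory of $F$, provided that $\nu G^4$ is below an inverse polynomial in the dimension, the time horizon, the sensitivity of that trajectory to its initial state, and the required precision and confidence. When $F$ is a positive definite quadratic, the algorithm therefore reaches a near-global minimum of $f$ in polynomial time, at an inverse polynomial amplitude. The same holds for every strongly convex $F$, with an exponent that depends on the condition number but not on the dimension. Within the same class, gradient descent can be trapped for every choice of stepsizes, however small $\nu$ is.
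\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{model}
\mathrm{minimize}_{x\in\R^N}\quad f(x)=F(x)+\xi(x),
\end{equation}
where $F$ is a smooth landscape, $\xi$ is a perturbation of small amplitude, and only $\nabla f$ can be evaluated. Objectives of this form model empirical risks, quantized losses and multiscale energies. A small amplitude does not imply a small gradient. The function $\nu\cos(Gx_1/\nu)$ has amplitude $\nu$ and slope $G$. Where $G$ exceeds the slope of $F$, it places barriers at a spacing of order $\nu/G$, no matter how small $\nu$ is. The resulting spurious minima are true attractors. We ask whether momentum alone gets past them.

\subsection{Heavy-ball Algorithms}
Heavy-Ball Gradient Descent (HBGD), due to \citet{polyak64}, is the iteration
\begin{equation}\label{hb}
x^{k+1}=x^k-\gamma\nabla f(x^k)+\beta(x^k-x^{k-1}).
\end{equation}
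For a nonconvex $f$ with an $L$-Lipschitz gradient, it decreases an energy when $\gamma<2(1-\beta)/L$ \citep{zavriev}. \citet{sun19} viewed \eqref{hb} as a map on pairs of points and showed that its differential is invertible. They deduced that, from a random pair, HBGD almost surely does not converge to a strict saddle. See also \citet{oneill}, the general framework of \citet{lee19}, and its non-autonomous extension by \citet{musat}.

These theorems give HBGD the same guarantee as gradient descent. The physical picture behind the method promises more: a ball with enough speed should roll through a shallow well instead of stopping in it. This expectation goes back to Polyak \citep[see][]{polyak87}, and it motivates the study of the heavy-ball differential equation by \citet{attouch}. Convergence theory for the noise-free iteration does not address it. For example, \citet{wang22} treat a class of nonconvex Polyak--{\L}ojasiewicz functions, and such functions have no spurious minima.

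\subsection{First-order Algorithms and Shallow Local Minima}
The general guarantees that we know for \eqref{model} inject randomness throughout the run. They use simulated annealing \citep{belloni}, Langevin noise \citep{zhang17}, or Gaussian smoothing of function values \citep{jin18}. These methods tolerate much larger amplitudes than we will. Analyses of momentum that involve leaving a well also rely on noise \citep{xie,ecd}. For a deterministic method, \citet{kong} showed that gradient descent with a large stepsize can behave like a noisy iteration on certain two-scale objectives. By Proposition~\ref{pgd} below, no choice of its stepsizes works for general perturbations.

The closest mathematical precedents come from kinetic theory. Velocity averaging lemmas \citep{glps,diperna} imply that a bounded, rapidly oscillating force has little effect on a bounded phase-space density. Oscillating potentials are treated by \citet{frenod}, and \citet{champagnat} exploit the smoothing obtained by integrating a force along trajectories. We borrow this mechanism, and our exponent $1/4$ corresponds to the quarter of a derivative gained by \citet{diperna}. Those results concern differential equations in a fixed dimension, and they do not give complexity bounds for an algorithm.

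\subsection{Difficulty in Analyzing Rough Objectives}
Stable manifold arguments do not apply, since each strict spurious minimum attracts an open set. Treating $\nabla\xi$ as a gradient error does not help either, since the error can be larger than $\nabla F$. Its effect is small only because it cancels along most trajectories.

To prove cancellation, we need the velocity to remain random at every step, although the trajectory has been reacting to $\xi$ all along. The map of \citet{sun19} supplies some control: its Jacobian determinant is $\beta^N$ for every objective. Used directly, this bounds the density of the $k$th state only up to the factor $\beta^{-Nk}$, which is exponential in the dimension.

\subsection{Contribution}
We remove this factor by observing that it is the same for $f$ and for $F$. As long as the two trajectories are close, the law of the state on $f$ is at most six times the law of the state on $F$ plus \emph{independent} Gaussian noise. So a single random initialization can be used as if it were renewed at every step. Combined with a multiscale cancellation estimate and a stopping time, this gives the following results. All of them assume a Gaussian start, and the positive ones assume a small stepsize with $1-\beta\asymp\sqrt\gamma$.
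\begin{enumerate}
\item HBGD on $f$ follows the heavy-ball flow of $F$ over a given horizon when $\nu G^4$ is small enough (Theorem~\ref{ttrack}). The threshold is polynomial in the dimension and in the sensitivity of the flow. The sensitivity can itself be exponential in the horizon. The curvature of $\xi$ affects only the stepsize.
\item For strongly convex $F$, HBGD reaches a near-global minimum of $f$ and stays there (Theorem~\ref{tconvex}). The tolerance and the iteration count are polynomial for a fixed condition number, and fully polynomial for quadratic $F$.
\item For a coercive Morse function $F$ and $\nu G^4$ below a constant that depends on $F$, the iterates end near a local minimizer of $F$ (Theorem~\ref{tmorse}).
\item Gradient descent with arbitrary stepsizes, and HBGD with strong friction, fail on an example covered by Theorem~\ref{tconvex} (Proposition~\ref{pgd}). Some relation between $\nu$ and $G$ is necessary in Theorem~\ref{ttrack} (Proposition~\ref{pslope}).
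\end{enumerate}

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Unless stated otherwise, $C$ denotes a universal constant that may change from line to line.

Fix a friction $a\in(0,2]$, and set
\begin{equation}\label{param}
h=\sqrt\gamma,\qquad \beta=e^{-ah}.
\end{equation}
With the velocity $v^k=(x^k-x^{k-1})/h$ and the state $z^k=(x^k,v^k)$, the iteration \eqref{hb} becomes
\begin{equation}\label{lift}
v^{k+1}=\beta v^k-h\nabla f(x^k),\qquad x^{k+1}=x^k+hv^{k+1}.
\end{equation}
The first update multiplies volume by $\beta^N$, and the second is a shear. Thus, for every $f\in\mathcal C^2$, one step is a diffeomorphism of $\R^{2N}$ with Jacobian determinant $\beta^N$.

\begin{definition}[Gaussian start]
The initial state $z^0=(x^0,v^0)$ has law $\mathcal N(0,I_{2N}/N)$, and $x^{-1}=x^0-hv^0$. All probabilities in Section~\ref{smain} refer to $z^0$.
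\end{definition}

\begin{definition}[Smooth flow and sensitivity]
Let $F\in\mathcal C^2$ satisfy $\|\nabla^2F\|\le1$. We denote by $\varphi_t$ the flow of
\begin{equation}\label{ode}
\dot x=v,\qquad \dot v=-av-\nabla F(x).
\end{equation}
The sensitivity $\Lambda=\Lambda(T)\ge1$ is the largest Lipschitz constant of the maps $\varphi_t$ with $|t|\le T$.
\end{definition}
The vector field in \eqref{ode} is $3$-Lipschitz and has divergence $-Na$. Hence
\begin{equation}\label{flowfacts}
\Lambda\le e^{3T},\qquad \det D\varphi_{kh}=\beta^{Nk}.
\end{equation}

We use three tools. The first is the classical descent property.

\begin{lemma}\label{ldescent}
If $\|\nabla^2f\|\le L_f$ and $\gamma L_f\le2(1-\beta)$, then $H_k=f(x^k)+\frac\beta2|v^k|^2$ is nonincreasing.
\end{lemma}
Indeed, the descent lemma and \eqref{lift} give
\[
f(x^{k+1})-f(x^k)\le\langle\beta v^k-v^{k+1},v^{k+1}\rangle+\tfrac12\gamma L_f|v^{k+1}|^2,
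\]
and therefore $H_{k+1}-H_k\le-(1-\beta-\frac12\gamma L_f)|v^{k+1}|^2$.

\begin{lemma}[\citealp{lee19}]\label{llee}
Let $g$ be a $\mathcal C^1$ map of a Euclidean space with an everywhere invertible differential. The points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set.
\end{lemma}

The third tool is an elementary form of velocity averaging. It says that a derivative of a small function cancels along a random line.

\begin{lemma}\label{lline}
Let $\psi\in\mathcal C^1(\R^N)$ satisfy $|\psi|\le A$ and $|\partial_i\psi|\le B$. Let $(x,v)$ be Gaussian with any mean and covariance $\sigma^2I_{2N}$. If $mh\le1$ and the numbers $c_j$ satisfy $|c_j|\le1$, then
\[
\E\Big|h\sum_{j=0}^{m-1}c_j\,\partial_i\psi(x+jhv)\Big|^2\le mh\Big(hB^2+\frac{8AB}{\sigma}\Big).
\]
\end{lemma}

\section{Main Results}\label{smain}
\begin{assumption}\label{ass}
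We have $f=F+\xi$ with $F,\xi\in\mathcal C^2(\R^N)$. The smooth part satisfies $\|\nabla^2F\|\le1$ everywhere and $|\nabla F(0)|\le1$. For some $\nu>0$ and $G,L\ge1$, the perturbation satisfies
\[
|\xi|\le\nu,\qquad|\nabla\xi|\le G,\qquad\|\nabla^2\xi\|\le L\qquad\text{on }\R^N.
\]
\end{assumption}
The conditions on $F$ only fix the units of $x$ and $f$. The perturbation need not be random, periodic or separable. It may be designed with full knowledge of the algorithm, apart from the draw of $z^0$.

\begin{theorem}\label{ttrack}
There is a universal constant $c>0$ with the following property. Let Assumption~\ref{ass} hold, let $a\in(0,2]$, $T\ge1$ and $\eps,\delta\in(0,1)$, and put
\[
s=\frac{c\,\eps^4\delta^8}{G^4\,(N\Lambda T)^{11}}.
\]
Suppose that
\begin{equation}\label{cond}
\nu\le s,\qquad\gamma\le\min\{s/L,\ (s/G)^2\}.
\end{equation}
Then, with probability at least $1-\delta$, HBGD on $f$ with the parameters \eqref{param} satisfies
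\[
|z^k-\varphi_{kh}(z^0)|\le\eps\qquad\text{for all }0\le k\le T/h.
\]
\end{theorem}
The admissible amplitude does not depend on $L$, and the slope $G$ may grow like $\nu^{-1/4}$. So the iterates can feel a force that is dominated by $\nabla\xi$ and still move as if $\xi$ were absent.

To obtain conclusions for all later times, we also require
\begin{equation}\label{cond2}
\gamma\le(a/2L)^2.
\end{equation}
When $ah\le1$, this gives $1-\beta\ge ah/2\ge\gamma L\ge\gamma(L+1)/2$. Lemma~\ref{ldescent} then applies to $f$.

\begin{theorem}\label{tconvex}
There is a universal constant $p_0$ with the following property. Let Assumption~\ref{ass} hold, and let $F$ be $\mu$-strongly convex with a minimizer $x^*$ such that $|x^*|\le1$. Let $\eps,\delta\in(0,\frac12]$ and $a=2\sqrt\mu$. Put
\[
s=\frac{(\mu\eps\delta)^p}{G^4N^{11}},\qquad
p=\begin{cases}p_0&\text{if $F$ is quadratic},\\ p_0/\sqrt\mu&\text{otherwise}.\end{cases}
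\]
If \eqref{cond} and \eqref{cond2} hold with this $s$, then, with probability at least $1-\delta$,
\[
f(x^k)\le\min f+\eps\quad\text{and}\quad F(x^k)\le\min F+\eps\qquad\text{for all }k\ge\frac{6\log(1/(\eps\delta))}{\sqrt{\mu\gamma}}.
\]
\end{theorem}
With the largest admissible $\gamma$, the iteration count is polynomial in $N$, $G$, $L$, $1/\eps$ and $1/\delta$ for each fixed $\mu$. For quadratic $F$ it is polynomial in $1/\mu$ as well.

For nonconvex $F$, the algorithm avoids both the saddles of $F$ and the wells created by $\xi$ away from the minimizers of $F$.

\begin{theorem}\label{tmorse}
Let $F$ be as in Assumption~\ref{ass}, coercive, and with only nondegenerate critical points. For every $a\in(0,2]$ and $\eps,\delta\in(0,1)$ there is a constant $c_F=c_F(F,a,\eps,\delta)>0$ with the following property. If $\xi$ satisfies Assumption~\ref{ass}, and \eqref{cond} and \eqref{cond2} hold with $s=c_FG^{-4}$, then with probability at least $1-\delta$ there is a local minimizer $x^*$ of $F$ such that $|x^k-x^*|\le\eps$ for all large $k$.
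\end{theorem}

The next result shows that weak friction is what makes this possible. The example is a quadratic with one quantized coordinate.

\begin{proposition}\label{pgd}
Let $F(x)=\frac12|x-e_1|^2$. For every $\delta\in(0,1)$ there is $G=G(\delta)$ with the following property. For every $N\ge128/\delta$ and every sufficiently small $\nu$, some $f$ satisfies Assumption~\ref{ass} with $L=G/\nu$, and on this $f$ each of the following methods has $\inf_kF(x^k)\ge\frac18$ with probability at least $1-\delta$:
\begin{enumerate}
\item gradient descent from $x^0$ with any sequence of stepsizes;
\item HBGD from the Gaussian start with any $\beta\in[0,1)$ and $0<\gamma\le(1-\beta)^2/(20L)$.
\end{enumerate}
\end{proposition}
Since $G$ does not depend on $\nu$, Theorem~\ref{tconvex} applies to the same $f$ once $\nu$ is small.

Finally, small amplitude alone is not enough for Theorem~\ref{ttrack}. The example uses the stochastic acceleration mechanism of \citet{kesten}.

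\begin{proposition}\label{pslope}
Let $N=2$, $F=0$ and $a=T=1$. There are $\eps_0,\delta_0>0$ with the following property. For every sufficiently small $\nu$, some $\xi$ satisfies Assumption~\ref{ass} with $G=1/\nu$ and a finite $L$, and for this $\xi$ the conclusion of Theorem~\ref{ttrack} with $(\eps,\delta)=(\eps_0,\delta_0)$ fails for all sufficiently small $\gamma$.
\end{proposition}
Hence the exponent $4$ of $G$ in Theorem~\ref{ttrack} cannot be replaced by a number smaller than $1$.

\section{Proofs}
\subsection{Proof of Lemma \ref{lline}}
Take $t\ne u$ in $[0,1]$, and put $X=x+tv$ and $Y=x+uv$. The pairs $(X_l,Y_l)$, $l=1,\dots,N$, are independent Gaussian vectors with covariance
\[
\sigma^2\begin{pmatrix}1+t^2&1+tu\\1+tu&1+u^2\end{pmatrix}.
\]
Its determinant is $\sigma^4(t-u)^2$. So the entries of its inverse $\Pi$ are at most $2\sigma^{-2}(t-u)^{-2}$ in modulus.

Let $(U_1,U_2)^\top=\Pi\,(X_i-\E X_i,\ Y_i-\E Y_i)^\top$, so that $\E U_j^2=\Pi_{jj}$. Integration by parts in $X_i$ and in $Y_i$ gives
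\[
\big|\E\,\partial_i\psi(X)\,\partial_i\psi(Y)\big|
=\big|\E\,\psi(X)\psi(Y)(U_1U_2-\Pi_{12})\big|
\le\frac{4A^2}{\sigma^2(t-u)^2}.
\]
The left side is also at most $B^2$. Expanding the square in the lemma, we obtain the upper bound
\[
mh\Big(hB^2+2h\sum_{d\ge1}\min\Big\{B^2,\frac{4A^2}{(\sigma hd)^2}\Big\}\Big)
\le mh\Big(hB^2+2\int_0^\infty\min\Big\{B^2,\frac{4A^2}{\sigma^2t^2}\Big\}dt\Big).
\]
The integral equals $4AB/\sigma$, which proves the lemma.

\subsection{Proof of Theorem \ref{ttrack}}
Let $K=\lfloor T/h\rfloor$ and $\bar z^k=\varphi_{kh}(z^0)$. Set
\[
R=\frac2{\sqrt\delta},\qquad M=3\Lambda TR,\qquad\Gamma=5GM,\qquad
\eta=\frac{c_1\eps}{NR\Lambda^2T},\qquad\sigma=\frac{c_1}{N^{3/2}R\Lambda}.
\]
The universal constant $c_1\le1$ is fixed in Parts 1 and 2, and $c$ is chosen afterwards. Since $h\le s/G$, a small enough $c$ ensures that
\begin{equation}\label{small}
h\Gamma\le s\Gamma/G\le\eta\le1,\qquad Nh\le\tfrac14.
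\end{equation}
Define the accumulated impulse of the perturbation, a stopping time, and the events of survival:
\[
D^k=h\sum_{j<k}\nabla\xi(x^j),\qquad\tau=\min\{k:|D^k|>\eta\},\qquad S_k=\{|z^0|\le R,\ \tau>k\}.
\]
Here $\tau=\infty$ if there is no such $k$. We show that $S_K$ implies the conclusion, and that it has probability at least $1-\delta$.

\medskip\noindent\textbf{Part 1. A small impulse implies a small deviation.}
We claim that on $S_k$, for $k\le K$,
\begin{equation}\label{close}
|z^k-\bar z^k|\le C_1\Lambda T\eta\le\eps,\qquad|z^k|\le M,\qquad|v^{k+1}-v^k|\le h\Gamma,
\end{equation}
where $C_1$ is universal.

The vector field in \eqref{ode} has norm at most $1$ at the origin, so $|\varphi_t(0)|\le\Lambda t$. Therefore $|\bar z^k|\le\Lambda(T+R)\le2\Lambda TR$, and the first bound in \eqref{close} implies the second. The second implies the third, because \eqref{lift} gives $|v^{k+1}-v^k|\le h(2M+1+M+G)$.

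We prove the first bound by induction on $k$. Let $\Phi$ be the step \eqref{lift} with $F$ in place of $f$. Taylor expansion gives $|\Phi(z)-\varphi_h(z)|\le Ch^2(1+|z|)$. Put $\hat z^j=z^j+(0,D^j)$. A direct computation shows that
\[
\hat z^{j+1}-\Phi(\hat z^j)=\big(h(1-\beta)D^j-hD^{j+1},\ (1-\beta)D^j\big).
\]
For $j<k$, the induction hypothesis gives $|\hat z^j|\le M+1$. By \eqref{small},
\[
|\hat z^{j+1}-\varphi_h(\hat z^j)|\le C(h\eta+h^2M)\le Ch\eta.
\]
Summing the differences $\varphi_{(k-j-1)h}(\hat z^{j+1})-\varphi_{(k-j)h}(\hat z^j)$ over $j<k$ yields $|\hat z^k-\bar z^k|\le C\Lambda T\eta$. Adding $|D^k|\le\eta$ gives the first inequality. Taking $c_1\le1/C_1$ makes the bound at most $\eps$, which closes the induction.

\medskip\noindent\textbf{Part 2. The initial randomness can be reused.}
For $\theta\in[0,1]$, put
\[
z^{k,\theta}=\big(x^k,\ v^k+\theta(v^{k+1}-v^k)\big).
\]
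Let $\zeta$ be a standard Gaussian vector in $\R^{2N}$, independent of $z^0$. We claim that, for $k\le K$ and every measurable $\phi\ge0$,
\begin{equation}\label{dom}
\E\big[\one_{S_k}\,\phi(z^{k,\theta})\big]\le6\,\E\,\phi(\bar z^k+\sigma\zeta).
\end{equation}

Let $\rho_0$ be the density of $z^0$. The map $z^0\mapsto z^{k,\theta}$ is a diffeomorphism. By \eqref{small}, its Jacobian determinant is
\[
\beta^{Nk}(1-\theta+\theta\beta)^N\ge\beta^{Nk}e^{-Nah}\ge\tfrac12\beta^{Nk}.
\]
Fix an initial state $y\in S_k$, and let $z$ be its image. The density of $z^{k,\theta}$ at $z$ is at most $2\beta^{-Nk}\rho_0(y)$. By \eqref{flowfacts}, the density of $\bar z^k+\sigma\zeta$ at $z$ equals
\[
\beta^{-Nk}\,\E_\zeta\,\rho_0(y'),\qquad y'=\varphi_{-kh}(z-\sigma\zeta).
\]
The factor $\beta^{-Nk}$ is common to the two densities, so it remains to compare $\rho_0(y)$ with $\rho_0(y')$.

By \eqref{small} and \eqref{close}, we have $|z-\varphi_{kh}(y)|\le C\Lambda T\eta$. Hence
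\[
d:=|y'-y|\le\Lambda\big(C\Lambda T\eta+\sigma|\zeta|\big)\le\frac{c_1}{NR}\Big(C+\frac{|\zeta|}{\sqrt N}\Big).
\]
Since $|y|\le R$, we have $\rho_0(y')\ge\rho_0(y)\exp(-NRd-Nd^2/2)$. Since $\E|\zeta|^2=2N$, a small enough universal $c_1$ gives $\E_\zeta(NRd+Nd^2/2)\le1$. By Jensen's inequality, $\E_\zeta\,\rho_0(y')\ge\rho_0(y)/e$. The ratio of the two densities is therefore at most $2e\le6$ on the image of $S_k$. This proves \eqref{dom}.

\medskip\noindent\textbf{Part 3. Cancellation at one scale.}
Let $0<r'\le r\le1$ satisfy $h\le r$ and $h^2\Gamma\le r'$. Let $\psi\in\mathcal C^2(\R^N)$ satisfy
\begin{equation}\label{piece}
|\psi|\le3\sqrt N\,Gr,\qquad|\nabla\psi|\le2G,\qquad\|\nabla^2\psi\|\le2G/r'.
\end{equation}
Define
\[
Z(\psi)=\one_{\{|z^0|\le R\}}\max_{n\le\min\{\tau,K\}}\Big|h\sum_{k<n}\nabla\psi(x^k)\Big|.
\]
We claim that
\begin{equation}\label{onescale}
\E Z(\psi)\le CTNG\,\sigma^{-1/2}\big(\Gamma r^2/r'\big)^{1/4}.
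\end{equation}

Divide the iterations into blocks of $m=\lfloor h^{-1}\sqrt{r'/\Gamma}\rfloor\ge1$ steps. The duration $w=mh$ of a block satisfies
\[
\tfrac12\sqrt{r'/\Gamma}\le w\le\sqrt{r'/\Gamma}\le1.
\]
For $0\le n\le m$, let
\[
\Psi_n(x,v)=h\sum_{j<n}\nabla\psi(x+jhv)
\]
be the impulse along a straight line. By \eqref{lift}, $\Psi_n(x^k,v^{k+1})=h\nabla\psi(x^k)+\Psi_{n-1}(z^{k+1})$. Telescoping this identity over the block that starts at $b$ gives
\begin{equation}\label{duhamel}
h\sum_{k=b}^{b+m-1}\nabla\psi(x^k)=\Psi_m(z^b)+\sum_{k=b}^{b+m-1}\int_0^1D_v\Psi_{b+m-k}(z^{k,\theta})\,(v^{k+1}-v^k)\,d\theta,
\end{equation}
where $D_v\Psi_n(x,v)=h\sum_{j<n}jh\,\nabla^2\psi(x+jhv)$.

Each term on the right of \eqref{duhamel} involves a fixed function of one state. We can therefore apply \eqref{dom}, condition on $\bar z^k$, and use Lemma~\ref{lline} with the Cauchy--Schwarz inequality. For the $N$ coordinates of $\Psi_m$, this gives
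\[
\E\big[\one_{S_b}|\Psi_m(z^b)|\big]\le C\Big[Nw\Big(hG^2+\frac{\sqrt NG^2r}{\sigma}\Big)\Big]^{1/2}\le CNG\sqrt{wr/\sigma}.
\]
For the $N^2$ entries of $D_v\Psi_n$, we apply the lemma to the functions $\partial_l\psi$ with $c_j=jh/w$:
\[
\E\big[\one_{S_k}\|D_v\Psi_n(z^{k,\theta})\|\big]\le CNw\Big[w\Big(\frac{hG^2}{r'^2}+\frac{G^2}{r'\sigma}\Big)\Big]^{1/2}\le CNG\,\frac w{r'}\sqrt{wr/\sigma}.
\]
In both estimates we used $h\le r$, $r'\le r$ and $\sigma\le1$.

Suppose that $|z^0|\le R$ and $b+m\le\min\{\tau,K\}$. Then $S_k$ holds at every step $k$ of the block, and $|v^{k+1}-v^k|\le h\Gamma$ by \eqref{close}. So the expected norm of \eqref{duhamel} on this event is at most
\[
CNG\sqrt{wr/\sigma}\,\big(1+\Gamma w^2/r'\big)\le CNG\sqrt{wr/\sigma}.
\]
Every sum in the definition of $Z(\psi)$ consists of such complete blocks and at most one incomplete block. There are at most $T/w$ complete blocks. The incomplete block contributes at most $2Gw$, which is at most $2G\sqrt{r/w}$ because $w^3\le r$. Hence
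\[
\E Z(\psi)\le CTNG\,\sigma^{-1/2}\sqrt{r/w}.
\]
The lower bound on $w$ now gives \eqref{onescale}.

\medskip\noindent\textbf{Part 4. Summation over scales.}
Let $P_r\xi(x)=\E\,\xi(x+r\zeta')$, where $\zeta'$ is a standard Gaussian vector in $\R^N$. Then
\[
|P_r\xi|\le\nu,\qquad|P_r\xi-\xi|\le\sqrt N\,Gr,\qquad|\nabla P_r\xi|\le G,\qquad\|\nabla^2P_r\xi\|\le\min\{L,G/r\}.
\]
The bound $G/r$ follows from $\nabla^2P_r\xi(x)=r^{-1}\E[\nabla\xi(x+r\zeta')\,\zeta'^\top]$.

Put $r_j=2^{-j}s/G$. Since $h\le r_0$, there is a $J\ge0$ with $h\le r_J<2h$. Decompose $\xi=\psi_0+\dots+\psi_{J+1}$, where
\[
\psi_0=P_{r_0}\xi,\qquad\psi_j=P_{r_j}\xi-P_{r_{j-1}}\xi\quad(1\le j\le J),\qquad\psi_{J+1}=\xi-P_{r_J}\xi.
\]
For $j\le J$, the function $\psi_j$ satisfies \eqref{piece} with $r=r'=r_j$; for $j=0$ we use $\nu\le s=Gr_0$. The function $\psi_{J+1}$ satisfies \eqref{piece} with $r=h$ and $r'=Gh^2/s$, because $L\le s/h^2$. In each case the conditions on $r$ and $r'$ follow from \eqref{small} and $h\le s/G$.

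The quantity $\Gamma r^2/r'$ equals $2^{-j}\cdot5Ms$ for $j\le J$, and $5Ms$ for $j=J+1$. So the bounds \eqref{onescale} can be summed:
\[
\E Z(\xi)\le CTNG\,\sigma^{-1/2}(Ms)^{1/4}.
\]
If $|z^0|\le R$ and $\tau\le K$, then $Z(\xi)>\eta$. By Markov's inequality,
\[
\mathbb P\big(|z^0|\le R,\ \tau\le K\big)\le C\,(N\Lambda)^{11/4}\,T^{9/4}R^{7/4}\,\frac{Gs^{1/4}}{\eps}\le Cc^{1/4}\delta.
\]
This is at most $\delta/2$ for small $c$. Also $\mathbb P(|z^0|>R)\le2/R^2=\delta/2$. Hence $\mathbb P(S_K)\ge1-\delta$, and \eqref{close} completes the proof.

\subsection{Proof of Theorem \ref{tconvex}}
Write $F^*=\min F$ and $\mathcal E(x,v)=F(x)-F^*+\frac12|v|^2$. We use the standard Lyapunov function \citep{wilson}
\[
V=F(x)-F^*+\tfrac12|v+\sqrt\mu(x-x^*)|^2.
\]
Along \eqref{ode} with $a=2\sqrt\mu$, strong convexity gives
\[
\dot V=-\sqrt\mu\,\big(|v|^2+\sqrt\mu\langle x-x^*,v\rangle+\langle\nabla F(x),x-x^*\rangle\big)\le-\sqrt\mu\,V.
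\]
It also gives $\mathcal E\le3V$. Since $\E V(z^0)\le4$, we have $V(z^0)\le8/\delta$ with probability at least $1-\delta/2$. Take
\[
T=6\mu^{-1/2}\log(1/(\eps\delta)),\qquad K=\lfloor T/h\rfloor.
\]
On this event, $\mathcal E(\varphi_{Kh}(z^0))\le24e(\eps\delta)^6/\delta\le\eps/8$.

Next we bound the sensitivity. In general, \eqref{flowfacts} gives $\Lambda\le(\eps\delta)^{-18/\sqrt\mu}$. Suppose that $F$ is quadratic with Hessian $A$. For the difference $z=(x,v)$ of two solutions, the quantity $q=\langle x,Ax\rangle+|v|^2$ satisfies $\mu|z|^2\le q\le|z|^2$ and $-2aq\le\dot q\le0$. Hence
\[
\Lambda\le\mu^{-1/2}e^{aT}=\mu^{-1/2}(\eps\delta)^{-12}.
\]
In both cases, a large enough $p_0$ makes the present $s$ smaller than the threshold of Theorem~\ref{ttrack} for precision $\sqrt\eps/2$ and failure probability $\delta/2$. It also ensures $\nu\le\eps/4$.

Since $|\nabla F|^2\le2(F-F^*)$, we have $\mathcal E(z+\Delta)\le2\mathcal E(z)+|\Delta|^2$ for all $z$ and $\Delta$. Thus $\mathcal E(z^K)\le\eps/2$ with probability at least $1-\delta$. By Lemma~\ref{ldescent}, for all $k\ge K$,
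\[
f(x^k)\le H_K\le F^*+\eps/2+\nu.
\]
Both conclusions follow from $|f-F|\le\nu\le\eps/4$.

\subsection{Proof of Theorem \ref{tmorse}}
We first recall why the smooth flow converges to a local minimizer from almost every start. The energy $F(x)+\frac12|v|^2$ is coercive and decreases at rate $a|v|^2$. By LaSalle's principle, the limit set of each trajectory is a connected set of equilibria. Equilibria are isolated, so the trajectory converges. At a critical point with a Hessian eigenvalue $\lambda<0$, the linearization of \eqref{ode} has the positive eigenvalue $(-a+\sqrt{a^2-4\lambda})/2$. Lemma~\ref{llee}, applied to $\varphi_1$, excludes such limits almost surely.

Choose a finite set $\mathcal X$ of local minimizers that contains the limit of the position with probability at least $1-\delta/4$. Choose $\varrho\in(0,\eps]$ and $b\in(0,\frac14]$ such that, for each $x^*\in\mathcal X$,
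\[
F\ge F(x^*)\ \text{ on }\{|x-x^*|\le\varrho\},\qquad F\ge F(x^*)+b\ \text{ on }\{\varrho\le|x-x^*|\le2\varrho\}.
\]
Choose $\eps'>0$ with $2\eps'\le\varrho$ and $4\eps'^2<b$. Then choose $T\ge1$ so large that, with probability at least $1-\delta/2$, some $x^*\in\mathcal X$ satisfies $|\varphi_t(z^0)-(x^*,0)|\le\eps'$ for all $t\ge T-1$.

For small $c_F$, Theorem~\ref{ttrack} applies with precision $\eps'$ and failure probability $\delta/2$. We may also assume that $4\nu\le b$, $3h\le\varrho$, $hG\le1$ and $\beta\ge\frac12$. With probability at least $1-\delta$ we then have $|z^K-(x^*,0)|\le2\eps'$, where $K=\lfloor T/h\rfloor$. By Lemma~\ref{ldescent}, for all $k\ge K$,
\begin{equation}\label{trap}
F(x^k)+\tfrac\beta2|v^k|^2\le F(x^*)+2\eps'^2+2\nu<F(x^*)+b.
\end{equation}
Suppose that $k\ge K$ and $|x^k-x^*|\le\varrho$. Then \eqref{trap} gives $|v^k|\le1$, so
\[
|x^{k+1}-x^k|\le h\big(1+h(\varrho+G)\big)\le3h\le\varrho.
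\]
Thus $|x^{k+1}-x^*|\le2\varrho$, and \eqref{trap} forces $|x^{k+1}-x^*|<\varrho$. The theorem follows by induction.

\subsection{Proof of Proposition \ref{pgd}}
Let $Q$ be a smooth nondecreasing function with $Q(u+1)=Q(u)+1$ and $Q=0$ on $[0,1-\delta/4]$. Put $\ell=\nu/4$ and $Q_\ell(u)=\ell Q(u/\ell)$, so that $|Q_\ell(u)-u|\le\ell$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Define
\[
\xi(x)=\tfrac12\chi(x_1)\big[(Q_\ell(x_1)-1)^2-(x_1-1)^2\big].
\]
Then $|\xi|\le\nu$. For a suitable $G=G(\delta)$ we have $|\nabla\xi|\le G$, $\|\nabla^2\xi\|\le G/\nu$, and $|\partial_1f|\le G$ when $|x_1|\le1$. In that region $\partial_1f$ depends only on $x_1$, and it vanishes on the plateaus $[j\ell,(j+1-\delta/4)\ell]$, $j\in\mathbb Z$.

By Markov's inequality, $|(x_1^0,v_1^0)|\le\frac14$ with probability at least $1-\delta/4$. As $\nu\to0$, the probability that $x^0_1$ lies on a plateau tends to $1-\delta/4$. So both events hold with probability at least $1-\delta$ for small $\nu$, and we work on their intersection. Gradient descent then never changes the first coordinate. This proves the first claim.

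For the second claim, put $d_k=x_1^k-x_1^{k-1}$ and $\varrho=\sqrt\gamma/(1-\beta)$, so that $\varrho^2\le\nu/(20G)$. As long as the first coordinate has stayed in $[-1,1]$,
\[
\frac{|d_k|}{1-\beta}\le\tfrac14\beta^k\varrho+G\varrho^2.
\]
Let $k_1=\lceil\log(1/\varrho)/(1-\beta)\rceil$. During the first $k_1$ steps, this coordinate travels at most $\varrho/4+G\varrho^2(1+\log(1/\varrho))$, which is below $\frac18$ for small $\nu$. For $k\ge k_1$ we have $\beta^k\le\varrho$, and hence
\[
\frac{|d_k|}{1-\beta}\le2G\varrho^2\le0.4\,\ell.
\]
A plateau has length at least $3\ell/4$, so no later step can jump over one. If step $k\ge k_1$ enters a plateau, the following increments are $\beta d_k,\beta^2d_k,\dots$, and the total penetration is at most $|d_k|/(1-\beta)$. The coordinate thus stays on that plateau forever. Consequently $|x_1^k|\le\frac38+2\ell\le\frac12$ for all $k$, and $F(x^k)\ge\frac18$.

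\subsection{Proof of Proposition \ref{pslope}}
Fix a nonzero smooth $\chi:\R\to[0,1]$ with compact support in $(0,1)$. Let $\lambda>0$ be a small constant, and let $\nu$ be small compared with $\lambda$. Put $\ell=\nu^2/\lambda$ and $n=\lfloor1/(2\ell)\rfloor$. With independent phases $\phi_j$, uniform on $[0,2\pi]$, define
\[
\xi(x)=\nu\sum_{j=0}^{n-1}\chi(x_1/\ell-j)\cos(x_2/\ell+\phi_j).
\]
Then $|\xi|\le\nu$ and $|\nabla\xi|\le C\lambda/\nu\le1/\nu$. All constants below are independent of $\lambda$ and $\nu$.

Consider the equation $\ddot x=-\dot x-\nabla\xi(x)$ with a fixed initial state in the open set
\[
O=\{-0.1<x_1<0,\ \ 2<v_1<3,\ \ |v_2|<0.1\}.
\]
Let $\mathcal T$ be the event that its state stays within $2\eps_0\le0.1$ of the unperturbed one for $t\in[0,1]$. Call an entry into the strip $j\ell\le x_1\le(j+1)\ell$ \emph{regular} if $\frac12\le v_1\le4$ and $|v_2|\le\frac12$. On $\mathcal T$, the solution crosses all $n$ strips once and in order, and all entries are regular.

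After a regular entry, the crossing takes time $O(\ell)$. During this time the velocity changes by $O(\nu)$, and the path stays within $O(\nu\ell)$ of a straight line. The quantity $Y=v_2+x_2$ satisfies $\dot Y=-\partial_2\xi$. Its increment across the strip is therefore $m_j+O(\nu^2)$, where
\[
m_j=\frac\nu{v_1}\int_0^1\chi(u)\sin\Big(\frac{x_2}\ell+u\frac{v_2}{v_1}+\phi_j\Big)du
\]
is evaluated at the entry state. If all earlier entries were regular, that state depends only on $\phi_0,\dots,\phi_{j-1}$. From the first irregular entry on, we set $m_j=\nu\sin\phi_j$ instead.

The $m_j$ are martingale differences bounded by $2\nu$. Since $|v_2/v_1|\le1$ at a regular entry, their conditional variances are at least $\nu^2/C$. Also $\lambda/4\le n\nu^2\le\lambda/2$. Hence $W=\sum_jm_j$ satisfies $\E W^2\ge\lambda/C$, and Azuma's inequality gives $\E W^4\le C\lambda^2$. By the Paley--Zygmund inequality, $|W|\ge\sqrt\lambda/C$ with probability at least $1/C$.

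On $\mathcal T$ we have $Y(1)-Y(0)=W+O(\lambda)$. We also have $|Y(1)-Y(0)|\le4\eps_0$ there, because $Y$ is constant along the unperturbed flow. Choose $\lambda$ small, and then $\eps_0$ small. Then $\mathcal T$ fails with probability at least $1/C$, for each initial state in $O$.

By Fubini's theorem, there are fixed phases for which $\mathcal T$ fails with probability at least $2\delta_0:=\mathbb P(z^0\in O)/C$ over the Gaussian start. For this fixed $\xi$ and each initial state, the iterates \eqref{lift} converge uniformly on $[0,1]$ to the solution of the differential equation as $\gamma\to0$. Fatou's lemma then shows that, for all small $\gamma$, they deviate from $\varphi_{kh}(z^0)$ by more than $\eps_0$ with probability greater than $\delta_0$.

\section{Conclusion}
With a Gaussian initial position and velocity, a small stepsize and weak friction, HBGD passes through the wells of any sufficiently shallow perturbation of bounded slope, with high probability and without injected noise. The tolerance is polynomial in the dimension, because the algorithm contracts phase-space volume at a rate that does not depend on the objective. Gradient descent has no such guarantee for any stepsizes.

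The exponents have not been optimized, and two questions remain open. The best power of $G$ in Theorem~\ref{ttrack} lies between $1$ and $4$. We also do not know whether Theorem~\ref{tconvex} holds with polynomial dependence on the condition number when $F$ is not quadratic.

\end{document}
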